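# Exactly unbiased 'accept all' edge swapping, and what obstructs it in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomising a network by executing uniformly chosen edge swaps is in general biased, and the usual cure is to reject some swaps. We ask whether one can execute every swap, and remove the bias by changing how swaps are selected. For nondirected simple graphs, and for directed graphs with self-interactions allowed, we give a closed-form selection rule that is exactly unbiased for every degree sequence with more than one realisation. For directed graphs without self-interactions, with square and triangle swaps as the moves, the task can be impossible. Once the number of realisations exceeds an absolute constant, the impossible cases are precisely those assembled from three four-node networks and their complements. In all other cases above that size we construct an exactly unbiased rule, computable from the current graph in polynomial time.

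## I. Introduction

A feature of an observed network is commonly judged against a null model, in which all graphs with the observed degrees are equally likely. Such graphs are usually produced by applying many edge swaps to the observed one. In the simplest protocol one draws an executable swap uniformly at random and always carries it out. This 'accept all' process visits a graph $\mathbf c$ with frequency proportional to its mobility $n(\mathbf c)$, the number of swaps that can act on it, so it is in general biased.

The established remedies let the process stand still, or reweight its output. Holding steps are used in [1,2], and reweighting in [3]. Acceptance probabilities built from the mobility were derived for nondirected graphs in [4], and for directed graphs by Roberts and Coolen [5]. The Rectangle Loop algorithm [6] makes failed attempts rarer, but does not remove them. Other methods enlarge the move set, by reshuffling two lines of the connectivity matrix [7,8] or by flipping alternating cycles of unbounded length, as in the rejection-free Snake algorithm [9].

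The formalism of [5] contains both a selection probability and an acceptance probability. There the first is taken to be uniform and the second is solved for. We ask the opposite question: *if every move is accepted, can the selection probabilities be chosen so that sampling is exactly uniform?*

The closest result that we know is Baggett's recent Hamiltonicity theorem [10]. For nondirected graphs and for binary matrices, it gives a closed tour by single swaps through all realisations of a degree sequence. This implies that suitable selection probabilities exist in those settings. It is, however, a construction on the whole state space, and it does not cover directed graphs without self-interactions, which are the subject of [5].

In this paper we first find a weighted mobility that depends on the degrees only, for nondirected graphs and for directed graphs with self-interactions. It yields a simple unbiased rule (Theorem 1). We then turn to directed graphs without self-interactions. We identify all degree sequences for which a parity imbalance forces a bias (Theorem 2). We show that in sufficiently large ensembles nothing else does, by constructing an efficiently computable rule (Theorem 3). Finally we apply the theory to examples from [5].

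## II. An unbiased accept-all process for nondirected graphs and for directed graphs with self-interactions

### A. Moves and selection probabilities

We write $c_{ij}=1$ if there is a link from $j$ to $i$, and $\Omega$ for the set of $N$-node graphs with the prescribed degrees. We always assume $|\Omega|\ge2$.

A *square swap* on rows $i,k$ and columns $j,\ell$ acts when $c_{ij}=c_{k\ell}=1$ and $c_{i\ell}=c_{kj}=0$, and flips these four entries. For nondirected graphs the transposed entries are flipped too. If self-interactions are forbidden, the four nodes must be distinct. For directed graphs without self-interactions we also allow the *triangle swap*, which reverses a directed 3-cycle that has no reciprocated link.

The *swap graph* $G$ has vertex set $\Omega$ and one edge for each move. It is connected in all three settings [1,11].

An *accept-all process* is a Markov chain on $\Omega$ that executes exactly one move at every step. It is *unbiased* if it is irreducible and its stationary measure is uniform.

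Following Berge [12], we call an assignment of positive weights to the edges of a graph a *regularisation* if the weights at each vertex sum to one. A regularisation of $G$ is a symmetric transition matrix with zero diagonal, and so defines an unbiased accept-all process. Its law converges to the uniform one unless $G$ is bipartite. In that case every accept-all process alternates between the two sides, and one should choose the parity of the run length by a fair coin.

### B. A weighted mobility that depends on the degrees only

For two rows $i,k$, let $a_{ik}$ count the columns $j$ with $c_{ij}=1$ and $c_{kj}=0$. If self-interactions are forbidden, the columns $j=i,k$ are left out. There are $a_{ik}a_{ki}$ square swaps on these two rows, and none of them changes $a_{ik}$ or $a_{ki}$. We give each the weight $1/\max(a_{ik},a_{ki})$. The total weight at $\mathbf c$ is then

$$D=\sum_{i<k}\min(a_{ik},a_{ki}).\tag{1}$$

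Let $r_i$ and $s_j$ be the row and column sums. With self-interactions allowed we have $a_{ik}=r_i-\sum_jc_{ij}c_{kj}$, so

$$D=\sum_{i<k}\min(r_i,r_k)-\sum_j\binom{s_j}{2}.\tag{2}$$

For nondirected simple graphs we have $a_{ik}=r_i-c_{ik}-\sum_jc_{ij}c_{kj}$, so

$$D=\sum_{i<k}\min(r_i,r_k)-\frac12\sum_jr_j^2.\tag{3}$$

In both cases $D$ is the same for all $\mathbf c\in\Omega$. The sum (1) is known in ecology as a measure of species turnover [13], and the conservation of the total overlap between rows is classical [14]. We use them here to normalise a swap process.

**Theorem 1.** *Consider nondirected simple graphs, or directed graphs with self-interactions allowed, with any degrees such that $|\Omega|\ge2$. At each step, select a pair of rows $\{i,k\}$ with probability $\min(a_{ik},a_{ki})/D$, and execute a uniformly chosen swap on these rows. This accept-all process is unbiased.*

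*Proof.* A given swap is selected through $\{i,k\}$ with probability $1/[D\max(a_{ik},a_{ki})]$, and so is its inverse. In the nondirected case the swap can also be selected through $\{j,\ell\}$, to which the same argument applies. The transition probabilities therefore form a regularisation. ∎

The proof also covers rectangular matrices, that is, bipartite networks. To run the rule on a matrix, order the rows by increasing sum. Pick uniformly a pair of cells in one column, consisting of a 1 in an earlier row and a 0 in a later row. Then pick uniformly a column in which these two rows show the opposite pattern, and swap. Such a column always exists, and no mobility has to be computed.

### C. Relaxation time

For binary matrices with given line sums, Fu, Qin and Wang [15, Lemma 4.1 and Theorem 5.1] prove that

$$\mathrm{Var}\,f\le\sum_{i<k}\langle\mathrm{Var}_{ik}f\rangle\tag{4}$$

for every function $f$ on $\Omega$. Here the measure is uniform, and $\mathrm{Var}_{ik}$ is the variance given all rows other than $i,k$.

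As observed in [16], fixing those other rows leaves a Johnson graph. If it is not a single point, its Laplacian has gap $a_{ik}+a_{ki}\ge\max(a_{ik},a_{ki})$. The Dirichlet form of our process is thus at least $1/D$ times the right side of (4). With self-interactions allowed, its second largest eigenvalue therefore obeys

$$(1-\lambda_2)^{-1}\le D\le\min\Big\{\min_{\mathbf c\in\Omega}n(\mathbf c),\ N^3/4\Big\}.\tag{5}$$

The mobility-corrected rule of [5] has transition probabilities $1/[n(\mathbf c)+n(\mathbf c')]$, and in the same setting its relaxation time can be of order $N^4$. To see this, take $N=2h+2$ and the ensemble of matrices $\begin{pmatrix}X&1\\0&Y\end{pmatrix}$, where $X$ is a $2\times2$ permutation matrix and $Y$ has all line sums $h$. The matrix $Y$ has $D=h^3$, so $n(\mathbf c)\ge h^4/2$ by Cauchy–Schwarz. Hence $X$ flips with probability at most $h^{-4}$ per step, and $(1-\lambda_2)^{-1}\ge h^4/2$.

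## III. Obstructions in directed networks without self-interactions

From now on self-interactions are forbidden, and (1) need not be conserved. There is also a real obstruction. An accept-all process cannot be in an independent set of $G$ at two consecutive times. *It is therefore biased whenever some independent set holds more than half of $\Omega$.* This happens in particular if $G$ is bipartite with sides of unequal size, and we then call $G$ *lopsided*.

### A. Arrays and blocks

We work with rectangular binary *arrays* in which each line (row or column) has at most one *hole*, a cell that carries no entry. The holes of $\mathbf c$ are its diagonal cells. The *states* of an array are the arrays with the same holes and line sums.

Every array is itself a directed graph without self-interactions. A row and a column that share a hole form one node, and each other line forms a node with zero out- or in-degree. So the swap graph of every array is connected. It is unchanged by transposition, and by taking the *complement*, which exchanges zeros and ones.

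For a state $x$, let $H(x)$ be the digraph on the lines with an arc $i\to j$ if $x_{ij}=1$ and an arc $j\to i$ if $x_{ij}=0$. A square swap reverses a directed 4-cycle of $H(x)$. A triangle swap reverses a directed 6-cycle whose opposite vertices share holes.

Any two states differ by the reversal of arc-disjoint directed cycles, so the strong components of $H(x)$ do not depend on $x$. The components with more than one line are the *blocks*. Cells outside the blocks never change, and $G$ is the Cartesian product of the swap graphs of the blocks. An array is *prime* if all its lines form one block. In a prime array every cell other than a hole takes both values, and every line contains a 0 and a 1.

A *permutation array* has all line sums equal to one. We write $R_b$ for the $b\times b$ permutation array with $b$ holes, which has the degrees of a directed ring on $b$ nodes. We write $P_b$ for the one with $b-1$ holes, which has the degrees of a directed path on $b+1$ nodes. Finally, $\Theta$ denotes the four-node array with degrees $(k^{\rm in},k^{\rm out})=(1,2),(1,1),(1,1),(2,1)$.

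We define $a_{ik}$ as before, ignoring columns in which either row has a hole, and define $a_{j\ell}$ for columns in the same way. Two rows, or two columns, form a *rich pair* if both their counts are positive and one is at least 2. A state with a rich pair lies in a triangle of $G$. Since $a_{ki}-a_{ik}$ differs from $r_k-r_i$ by at most one,

$$r_k\ge r_i+2\quad\Longrightarrow\quad a_{ki}\ge a_{ik}+1.\tag{6}$$

Such a pair is thus rich as soon as $a_{ik}\ge1$.

### B. Growing a prime array

**Lemma 1.** *Let $B$ be a proper prime subarray of a prime array $x$. Then one of the following holds, and adding the lines concerned to $B$ gives a prime subarray.*

1. *Some outside line is* mixed*, meaning that it has both a 0 and a 1 on $B$.*
2. *An outside row $u$ and an outside column $v$ have the same constant value $\epsilon$ on $B$, and $x_{uv}=1-\epsilon$.*

*Proof.* Suppose no line is mixed. Then each outside line either only receives arcs from $B$ or only sends arcs to $B$. A path that leaves $B$ and returns contains an arc from a line of the first kind to a line of the second kind. This is case 2. In both cases the new lines can be reached from $B$ and can reach $B$. ∎

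The next fact is essentially due to [17,18]. We include a short proof.

**Lemma 2.** *In a prime array other than $R_3$, square swaps alone connect all states.*

*Proof.* It suffices to imitate a triangle swap on a cycle $h_0\to h_1\to\dots\to h_5\to h_0$. No outside line has a hole on these six lines. Apply Lemma 1 to them.

If $v$ is mixed, label the cycle so that $v\to h_0$ and $h_2\to v$. Reverse $vh_0h_1h_2$. Then reverse $vh_2h_3h_4$ and $vh_4h_5h_0$, in the order allowed by the arc between $v$ and $h_4$.

Otherwise there are lines $p\to q$ with, after labelling, $h_0,h_2,h_4\to p$ and $q\to h_5$. Reverse in turn $h_0pqh_5$, $ph_0h_1h_2$, $ph_2h_3h_4$ and $ph_4h_5q$. ∎

Growing an array step by step also gives the following lemma, which is proved in Appendix A.

**Lemma 3.** *If no state of a prime array has a rich pair, then it is a permutation array, or the complement of one, or it has at most four nodes.*

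### C. Identification of the lopsided ensembles

A Cartesian product is bipartite exactly when all its factors are. The difference between its sides is then the product of the differences for the factors. So it suffices to find the lopsided prime arrays. These have no rich pairs, and Lemma 3 applies to them.

Consider first a permutation array. If it has two hole-free rows, swapping these rows is a perfect matching of $G$, so $G$ is not lopsided. For $P_b$ with $b\ge4$ and $R_b$ with $b\ge5$, some state admits a triangle swap. This preserves the sign of the permutation, whereas square swaps change it. By Lemma 2, $G$ is then not bipartite. Only arrays with at most four nodes remain.

On four nodes every move changes the parity of $c_{12}+c_{23}+c_{31}$, because a square swap flips exactly one of these entries and a triangle swap flips one or three. So $G$ is bipartite, and we need only count.

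A prime array with two rows or two columns has no holes. The prime arrays with at most four nodes therefore have one of these shapes:

$$2\times2;\qquad 3\times3\ \text{with}\ge2\ \text{holes};\qquad 3\times4\ \text{or}\ 4\times3\ \text{with 3 holes};\qquad 4\times4\ \text{with 4 holes}.\tag{7}$$

Every line contains a 0 and a 1. Up to relabelling, transposition and complement, this leaves the following cases.

| Shape | Degrees $(k^{\rm in},k^{\rm out})$ | Sides of $G$ |
|---|---|---|
| $2\times2$ | (1,0), (1,0), (0,1), (0,1) | 1 + 1 |
| $3\times3$ | $R_3$ | 1 + 1 |
| $3\times3$ | $P_3$ | **2 + 1** |
| $3\times4$ | (2,1), (1,1), (1,1), (0,1) | 2 + 2 |
| $4\times4$ | $R_4$ | **6 + 3** |
| $4\times4$ | (2,2), (1,1), (1,1), (1,1) | 3 + 3 |
| $4\times4$ | $\Theta$ | **4 + 3** |
| $4\times4$ | (2,1), (2,1), (1,2), (1,2) | 4 + 4 |
| $4\times4$ | (2,2), (2,1), (1,2), (1,1) | 3 + 3 |
| $4\times4$ | (2,2), (2,2), (1,1), (1,1) | 2 + 2 (not prime) |

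We have proved the following.

**Theorem 2.** *For directed graphs without self-interactions, $G$ is lopsided if and only if every block is $P_3$, $R_4$, $\Theta$, or the complement of one of these. In that case no unbiased accept-all process exists.*

Every such collection of blocks occurs: place them along the diagonal of an array, with ones above and zeros below. The lopsided ensembles thus form an infinite family, with sizes $3^\alpha7^\beta$. For nondirected graphs, in contrast, the bipartite swap graphs classified by Barrus [19] all have equal sides when $|\Omega|\ge2$.

## IV. An unbiased accept-all process for large directed ensembles without self-interactions

**Theorem 3.** *There is an absolute constant $C$ with the following property. For directed graphs without self-interactions, if $|\Omega|>C$ and $G$ is not lopsided, then $G$ has a regularisation. Its weights at $\mathbf c$ are rational, and can be computed from $\mathbf c$ in time polynomial in $N$.*

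We treat large blocks first, and then ensembles with many small blocks. All arbitrary choices below are made lexicographically.

### A. Correcting the weights along odd closed walks

We give a square swap $e$ on rows $i,k$ and columns $j,\ell$ the weight

$$w_e=\frac1{\max(a_{ik},a_{ki})}+\frac1{\max(a_{j\ell},a_{\ell j})}.\tag{8}$$

The total weight $T_x$ at a state $x$ is the sum (1), taken over both row pairs and column pairs.

This total is almost conserved. Let $k'$ be the column containing the hole of row $k$, and read $x_{ik'}$ as zero if there is none. Then

$$\min(a_{ik},a_{ki})=\min(r_i-x_{ik'},\,r_k-x_{ki'})-\#\{j:x_{ij}=x_{kj}=1\}.$$

Summed over row pairs, the last term is constant. Each cell enters at most one of the minima, and raising the cell lowers that minimum by 0 or 1. A square swap raises two cells and lowers two. Adding the contribution of the columns gives

$$|T_x-T_y|\le4\quad\text{whenever a square swap joins }x\text{ and }y.\tag{9}$$

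Suppose $T_x>0$ for all $x$. As a first approximation we give each triangle swap the probability $N^{-6}$, and each square swap $e=xy$ the probability

$$u_e=\frac{w_e}{\max(T_x,T_y)+1}.\tag{10}$$

We have $T_x+1\le N^3$, and at most $N^3$ triangle swaps act on $x$. So the probabilities at $x$ sum to $1-\delta_x$, with $0\le\delta_x\le5/(T_x+5)$.

To remove the deficit $\delta_x$, take a closed walk of odd length starting at $x$. Add $+\delta_x/2,-\delta_x/2,\dots,+\delta_x/2$ to its successive edges. This raises the sum at $x$ by $\delta_x$ and leaves all other sums unchanged.

We let each $x$ choose a *random* odd closed walk of square swaps, of length $L_x$, and apply the expected correction. All sums then equal one, and it remains to keep the weights positive. Define the load

$$\Lambda_e=\sum_x\mathbb E\big[L_x\times(\text{number of times the walk of }x\text{ uses }e)\big].$$

By (9), every state $y$ on the walk of $x$ has $T_y+1\le T_x+2L_x+1\le L_x(T_x+5)/2$. Hence $\delta_x/2\le 5L_x/[4(T_y+1)]$, and the total correction to $u_e$ is at most $\frac54u_e\Lambda_e/w_e$ in size. We therefore obtain a regularisation provided that

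$$\Lambda_e\le w_e/2\quad\text{for every square swap }e.\tag{11}$$

### B. Choice of the walks in a large block

Consider a prime array with $m$ rows that is neither a permutation array nor the complement of one. By Lemma 2, all $T_x$ are positive. We put $M=300$ and distinguish three types of state.

**Type 1: $x$ has at least $M$ rich pairs.** Choose one of them uniformly. Say it is a row pair, with counts $a\le b$ and ties broken by index. Choose uniformly one of the $a$ columns and two of the $b$ columns. The two resulting swaps span a triangle of $G$ at $x$, which we take as the walk.

The states that agree with $x$ outside these two rows form a Johnson graph of degree $ab$. Each of them chooses this row pair with probability at most $1/M$. Permutations of the $a+b$ columns act transitively on its edges, so each edge is used at most $6/(Mab)$ times in expectation. Adding the same bound for column pairs, and using $L_x=3$, type 1 contributes at most $18w_e/M$ to $\Lambda_e$.

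**Type 2: $x$ is not of type 1, and some row $i$ can swap with $q\ge3M$ rows on the same two columns $j,\ell$.** Here $q$ counts all such rows. The state $x$ and these $q$ neighbours form a clique. Of the $q$ rows, some number $q'\ge2q/3$ do not form a rich pair with $i$. Choose two of these uniformly, and take the corresponding triangle as the walk.

Outside $j$ and $\ell$, both chosen rows agree with row $i$ except at holes. So outside $j$ and $\ell$ they can disagree with each other only in the hole column of $i$. All three edges of the triangle thus have $w_e\ge1/2$.

An edge lies in at most two cliques of this kind, one for each pattern of row $i$ on its two columns. Within one clique, its two ends and the other $q-1$ states use it at most

$$\frac4{q'}+\frac{q-1}{\binom{q'}2}\le\frac{12}q\le\frac4M$$

times in expectation. So type 2 contributes at most $48w_e/M$.

**Type 3: all other states.** Let $U_p$ be the set of rows with sum $p$, $p+1$ or $p+2$. Let $G_p(x)$ be the graph of square swaps on the states that agree with $x$ outside $U_p$. Appendix B proves the following.

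**Lemma 4.** *There are absolute constants $\kappa,\nu$ such that, for each state $x$ of type 3, at least $g=m/\kappa-M(M+6)-2$ integers $p$ have these properties:*

- *$U_p$ has at most $\nu$ rows;*
- *at most $\nu$ columns contain both a 0 and a 1 within $U_p$;*
- *$x$ lies on an odd closed walk in $G_p(x)$.*

Choose such a $p$ uniformly, and take a shortest odd closed walk at $x$ in $G_p(x)$. This graph has at most $S=2^{\nu^2}$ states, so $L_x\le2S$. All its edges have $w_e\ge1/\nu$. A given edge is compatible with at most three values of $p$, and for each of these with at most $S$ states $x$. So type 3 contributes at most $12\nu S^3w_e/g$.

This is below $w_e/4$ once $m\ge m_0$, for an absolute constant $m_0\ge7$. Since $66/M<1/4$, condition (11) then holds.

The weight of $e$ receives corrections only from the ends of $e$, from their neighbours, and from the states of at most three graphs of bounded size. It can therefore be computed in polynomial time.

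### C. Permutation arrays

Permutation arrays have no rich pairs, so they need a separate construction.

**Lemma 5.** *Every permutation array of size $b\ge7$ has a regularisation that is computable in polynomial time.*

*Proof.* Suppose first that a permutation array, of any size, has two hole-free rows. Exchanging them is an automorphism $\sigma$ of $G$, and $\sigma x$ is adjacent to $x$. Give the edge between $x$ and $\sigma x$ the weight $1-N^{-4}(n(x)-1)$, and give all other edges the weight $N^{-4}$.

Next consider $P_6$. Its states are the permutations of $\{0,\dots,5\}$ in which only 0 may be fixed. Under relabelling of $1,\dots,5$ they form seven orbits. We name these by their cycle lengths, with the cycle containing 0 first. Square swaps split or merge cycles, and join exactly the pairs of orbits with an entry in the following table.

| Orbit [size] | (4; 2) [60] | (3; 3) [40] | (2; 4) [30] | (1; 5) [24] |
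|---|---|---|---|---|
| (6) [120] | 58 | 38 | 16 | 8 |
| (2; 2,2) [15] | 1 | | 14 | |
| (1; 3,2) [20] | 1 | 1 | | 16 |

Share each entry equally among the edges between its two orbits. Share a total weight $1$ among the triangle swaps inside (1; 3,2), and a total weight $1/2$ among those inside (3; 3). Summed over the states of any orbit, the incident weights now equal the size of that orbit. By symmetry they sum to one at each state.

Finally consider $P_b$ or $R_b$ with $b\ge7$. Take a row with a hole, and partition the states by the position of its 1. Each part is a permutation array of size $b-1$, which either has two hole-free rows or is $P_{b-1}$. Regularise the parts by induction. This gives unit sums, and positive weight to every move that avoids the chosen row. A move involves at most three rows, so averaging over four choices of row gives a regularisation.

At a given state of $P_b$, only the row whose 1 lies in the hole-free column leads to $P_{b-1}$. After the first level the recursion thus continues along at most one branch, and takes polynomial time. ∎

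### D. Combining the blocks

If $G_1$ has a regularisation, so does any Cartesian product $G_1\square G_2$. Give each edge in the $G_2$ direction a small weight $\eta$. Then multiply the regularisation of the copy of $G_1$ over $y\in G_2$ by $1-\eta\deg(y)$. For swap graphs, $\eta=N^{-4}$ suffices.

This proves Theorem 3 whenever some block has at least $m_0$ rows or columns. For the remaining case we show that many small blocks together can be regularised, even if none of them can be individually.

**Lemma 6.** *For every $S_0$ there is a $t$ with the following property. A product of $t$ connected graphs, each with between $2$ and $S_0$ vertices and the first not lopsided, has a regularisation.*

*Proof.* Let $Q_\alpha$ be the degree matrix plus the adjacency matrix of factor $\alpha$, and put $f_\alpha(\tau)=e^{-\tau Q_\alpha}\mathbf 1$. Consider the walk from $x$ that crosses each edge at rate one. Then $f_\alpha(\tau,x)$ is the mean of $(-1)^J$, where $J$ is the number of jumps up to time $\tau$.

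Put $\tau_0=1/(2S_0)$. For $\tau\le\tau_0$ we have $f_\alpha\ge1-\tau/\tau_0$. Both parities of $J$ have positive probability at time $\tau_0$, and $e^{-\tau Q_\alpha}$ does not increase the maximum norm. So $|f_\alpha|\le\theta<1$ for $\tau\ge\tau_0$.

The matrix $Q_1$ is positive semidefinite. Its kernel is trivial unless the factor is bipartite, when it is spanned by the $\pm1$ vector of the two sides. As the factor is not lopsided, $\mathbf 1$ is orthogonal to the kernel. Hence $\int_0^\infty\|f_1(\tau)\|_\infty d\tau\le A<\infty$. There are finitely many possible factors, so $\theta$ and $A$ depend on $S_0$ only. For large $t$ it follows that

$$\phi(x)=\int_0^\infty\prod_{\alpha=1}^tf_\alpha(\tau,x_\alpha)\,d\tau\ \ge\ \frac{\tau_0}{t+1}-A\theta^{t-1}>0 .$$

The integrand is $e^{-\tau Q}\mathbf 1$, where $Q$ is the corresponding matrix of the product, so $Q\phi=\mathbf 1$. This says that the edge weights $\phi(x)+\phi(y)$ sum to one at every vertex. ∎

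Suppose now that all blocks have fewer than $m_0$ rows and columns. Each then has at most $S_0=2^{m_0^2}$ states. Put $C=S_0^t$. If $|\Omega|>C$ there are more than $t$ blocks, and if $G$ is not lopsided then neither is one of them. Apply Lemma 6 to that block and $t-1$ others, and extend to $G$ as above.

Only finitely many products of $t$ such blocks exist. A rational linear system with a positive solution has a positive rational one, so their regularisations can be stored in a fixed table. This completes the proof of Theorem 3. ∎

## V. Simple graph examples

1. *Split flow networks.* Here a source feeds $K$ inner nodes, which all feed a sink. In [5] this ensemble is used to exhibit the bias of uniform selection. One state is adjacent to all $K(K-1)$ others, and each of those has $2K-4$ further neighbours. For $K\ge3$, give each move to or from the central state the probability $1/[K(K-1)]$, and share the remainder equally. The bias disappears. For $K=2$ the only block is the complement of $P_3$, and no selection rule works.

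2. *Directed spanning ring.* Here $\Omega$ consists of the derangements of $N\ge3$ objects. An unbiased accept-all process exists **if and only if $N\notin\{4,5,6\}$**. For $N=3$ the swap graph is a single edge, and for $N\ge7$ Lemma 5 applies. For $N=4,5,6$, take the derangements with the sign of an $N$-cycle. None contains a 3-cycle, so they form an independent set. They number 6 out of 9, 24 out of 44, and 135 out of 265 respectively. The last two ensembles are not lopsided, so Theorem 3 does need a size condition.

3. *Large sparse networks.* Suppose some node $i$ has $k_i^{\rm in}\ge2$, and more than $(k_i^{\rm in}+1)k^{\rm out}_{\max}+300$ nodes have positive in-degree. In every state, at least 300 of these other nodes are not linked to $i$ and share no in-neighbour with it. Each forms a rich pair with $i$. All states are thus of type 1, whose treatment did not use primality. So (10) with the triangle correction of type 1 is already an exact rule, and the constants $C$ and $m_0$ play no role.

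## VI. Conclusion

For nondirected graphs, and for directed graphs with self-interactions, the bias of accept-all edge swapping can always be removed through the selection probabilities alone. The acceptance probabilities of [4,5] compensate for a mobility that varies over the ensemble. Our rule uses a weighted mobility that does not vary, so nothing has to be rejected. Unlike the rejection-free method of [9], it retains the elementary moves.

For directed graphs without self-interactions, the answer is complete for ensembles larger than an absolute constant. An unbiased accept-all process then exists, and can be computed from the current graph, unless every block is $P_3$, $R_4$, $\Theta$ or a complement of one of these.

Our constant $C$ is enormous, while the ring shows only that $C\ge265$. We have not listed the finitely many exceptional swap graphs below it. Two further questions are how fast the process of Section IV relaxes, and which of the non-uniform measures of [5], such as those with prescribed degree correlations, can be targeted without rejections.

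## Appendix A: Prime arrays without rich pairs

We prove Lemma 3. We need one observation: *in a permutation array of size $b\ge4$, or of size 3 with at most one hole, any two columns admit a swap in some state.* For $b\ge4$, place their ones in two rows with no hole in these columns; the rest can always be completed. For $b=3$, give the third column to a row that has no hole there, choosing the row with the hole if that lies in one of the two columns. In particular, all these arrays are prime.

Now start from the subarray of a single move, which is a permutation array, and grow it by Lemma 1. Every subarray inherits the hypothesis of Lemma 3. We show that the conclusion passes from each subarray $B$ to the next one, $B'$.

### 1. Adding a mixed line

Say the line is a row $v$, with ones in the columns $J_1$ of $B$ and zeros in the columns $J_0$. No state of $B$ has a swap between a column of $J_1$ and a column of $J_0$, since these would be a rich pair in $B'$. By the observation and the induction hypothesis, $B$ has at most four nodes. If $B=R_3$, or if $v$ has a hole on $B$, then $B'$ also has at most four nodes.

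In the remaining case $J_0\cup J_1$ contains all columns of $B$. By Lemma 2, the sum of each row over $J_1$ is then the same in all states of $B$. We show that this is impossible.

Take $j\in J_1$, $\ell\in J_0$, and a row $i$ with no hole in either column. If we ignore directions in $H(B)$, the columns remain connected after deleting $i$. Indeed, either $B$ has no holes, or it has at least three rows and three columns. So some undirected cycle passes through $j,i,\ell$ in succession.

The net flow from $i$ into $J_1$ is a linear function on circulations, and it is nonzero on this cycle. The directed cycles of a strongly connected digraph span its circulations, so the function is nonzero on some directed cycle. Reversing that cycle changes the sum of row $i$ over $J_1$, a contradiction.

### 2. Adding a row $u$ and a column $v$

After complementing if necessary, $u$ and $v$ vanish on $B$ and $x_{uv}=1$. Let $k$ be a row of $B$ with no hole in $v$. Then $a_{uk}\ge1$, so $a_{ku}\le1$ in every state of $B$. If the hole column of $u$ belongs to $B$, choose a state in which row $k$ has a 0 there. We conclude that row $k$ has sum one in $B$.

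The same argument applies to columns. So at most one row and one column of $B$ have sum greater than one, and their holes lie in $v$ and $u$ respectively. If there is no such line, $B'$ is a permutation array.

Otherwise $B$ is not a permutation array, and is not $4\times4$ with four holes. It is not $4\times3$ with three holes, since three columns of sum one would leave a row empty, and the transposed shape is excluded in the same way. The other shapes in (7) are permutation arrays or complements of them. So $B$ is the complement of a permutation array of some size $b$.

Its lines have sum $b-2$ if they contain a hole, and $b-1$ otherwise. This forces $b=3$, with exactly one hole-free row and one hole-free column. Then $B'$ is $4\times4$ with four holes, and has four nodes. ∎

## Appendix B: States of type 3

We prove Lemma 4. Let $x$ be of type 3, so that it has fewer than $M$ rich pairs.

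### 1. Fewer than $\kappa$ rows share any given sum

Suppose that $\kappa$ rows have equal sums, and discard those that belong to a rich pair. Any two remaining rows have $a_{ik}+a_{ki}\le2$. Regarded as sets of ones, they therefore differ in at most four places.

The sunflower lemma [20] states that any sufficiently long list of sets of bounded size contains a prescribed number of sets whose pairwise intersections all coincide. Apply it to the symmetric differences with one fixed row. We obtain a binary vector $\rho$ and many rows $k$, such that the sets $Z_k$ of non-hole columns where row $k$ differs from $\rho$ are pairwise disjoint and have size at most four.

Each hole column lies in at most one $Z_k$. We can thus keep a third of these rows so that none has a hole in another's $Z_k$. By the pigeonhole principle we may also assume that each row $k$ has the same number of ones, and the same number of zeros, in its $Z_k$. For a large enough absolute constant $\kappa$, at least $3M+2$ rows survive. Any two of them have both counts equal to $|Z_k|$, so $|Z_k|\le1$.

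*Case $|Z_k|=0$.* Adjoin $\rho$ to $H(x)$ as an extra hole-free row. It lies on a directed cycle, because the surviving rows do. A shortest such cycle has length four, since $\rho$ is joined to every column. Write it as $\rho\to j\to i\to\ell\to\rho$. At most two surviving rows have a hole in $j$ or $\ell$, and all the others can swap with $i$ on these columns. So $x$ is of type 2, a contradiction.

*Case $|Z_k|=1$.* After complementing if necessary, the surviving rows and their sets $Z_k$ form an identity matrix. Extend it to a maximal permutation subarray $B$, of size $b\ge3M+2$. This is prime by Appendix A, and by assumption it is not the whole array. Lemma 1 leaves three possibilities.

- Some line, say a row, is mixed. Take a column of $B$ carrying its less frequent value. At least $(b-1)/2$ columns carry the other value. All of them form a rich pair with the chosen column, except at most two that are obstructed by holes.
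- Case 2 of the lemma holds with $\epsilon=0$. This contradicts the maximality of $B$.
- Case 2 holds with $\epsilon=1$. Then $u$ forms a rich pair with at least $b-1$ rows of $B$.

The first and last possibilities give at least $M$ rich pairs, which is again a contradiction.

### 2. Most sets $U_p$ support an odd closed walk

By the first step, at least $m/\kappa$ values occur as row sums. Call such a value $p$ *good* if $p+2$ is at most the largest row sum, and no rich row pair has sums $r\le r'$ with $[r,r']$ meeting $[p,p+2]$.

Consider a rich pair $u,u'$ with sums $r\le r'$, and a column $\ell$ with $x_{u\ell}=1$ and $x_{u'\ell}=0$. By (6), each row with sum in $[r+2,r'-2]$ and no hole in $\ell$ forms a rich pair with $u$ or with $u'$. So at most $M$ rows have sums in this range, and the pair excludes at most $M+6$ values of $p$. Hence at least $g$ values are good.

Fix a good $p$. The set $U_p$ has fewer than $3\kappa$ rows and contains no rich pair, so $a_{ik}+a_{ki}\le3$ within it. The first two properties in Lemma 4 follow, with $\nu=14\kappa^2$.

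For the third, take a directed path in $H(x)$ from a row of sum $p$ to a row of largest sum. Let $u'$ be its first row with sum at least $p+2$, and let $u$ be the last earlier row with sum at most $p$. By (6), successive rows on the path form a rich pair whenever the sum rises by two or more. As $p$ is good, it follows that $r_u=p$ and $r_{u'}=p+2$, and all rows between them have sum $p+1$.

By (6) there is also a column $j$ with $u'\to j\to u$. This closes the subpath into a directed trail. Its arcs are distinct, because each row is visited once. Reversing it gives a state $z$ that agrees with $x$ outside $U_p$ and has $a_{uu'}\ge1$. So $u,u'$ are a rich pair in $z$.

The swaps of this pair lie in one block of the subarray formed by the rows $U_p$, and that block is not $R_3$. By Lemma 2, square swaps inside $U_p$ lead from $x$ to a state that agrees with $z$ on this block. That state lies in a triangle of $G_p(x)$. Walking to it, round the triangle, and back gives the required odd closed walk. ∎
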